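# A Quadratic Law: Learning Kernels for Two-Sample Testing Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a two-sample test can be learnt from the pooled, unlabelled data without affecting the level of the test. We determine how much such unsupervised information can be worth. For every kernel family, if $N$ labelled points suffice when the pooled distribution is known, then $O(N)$ labelled and $O(N^2)$ unlabelled points suffice, at twice the separation, when it is not. We show that this quadratic law is sharp. For the Kolmogorov–Smirnov distance over regions below polynomials of degree less than $D$ in the plane, and for an associated family of Gaussian kernels, goodness-of-fit testing needs $\Theta(\sqrt D)$ points while two-sample testing needs $\Theta(D)$. The largest exponent we know of in earlier comparisons of these problems is $12/7$. Finally, we find the minimax exchange rate between labelled and unlabelled points for Gaussian kernels with fixed bandwidth, learnt bandwidth or learnt metric on stratified data. It is attained by a single MMD test whose kernel is learnt without labels.

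## 1 Introduction

A test based on the Maximum Mean Discrepancy (MMD; Gretton et al., 2012) needs a kernel suited to the data. Biggs, Schrab and Gretton (2023) observed that any unsupervised method may choose this kernel from the pooled sample, since a permutation test stays calibrated under such a choice. Their power guarantees, however, concern priors on kernels that are fixed in advance.

Two questions remain. How many labels can a perfect unsupervised learner, which knows the pooled distribution, save? How much unlabelled data does a real learner need to do as well? We answer both in the worst case over kernel families.

**Unsupervised Kernel Learning.** Tian et al. (2025) develop representation learning on the pooled sample, and Lee, Shekhar and Kim (2026) obtain asymptotic power gains from unlabelled covariates. In classification, knowing the marginal distribution does not change the order of the minimax sample complexity, which is set by the VC dimension (see Ben-David et al., 2008, for a finer analysis). We show that in testing it can reduce the sample complexity from the VC dimension to its square root.

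**Goodness-of-Fit and Two-Sample Testing.** A known pooled distribution reduces two-sample testing to goodness-of-fit testing, so our questions also concern the gap between these problems. There is no gap for bounded smooth densities (see Gerber et al., 2023). At fixed separation, the two-sample complexity is:

- $S^{2/3}$ on an alphabet of size $S$ (Batu et al., 2000; Chan et al., 2014);
- $S^{4/5}$ for unions of $S$ intervals (Diakonikolas, Kane and Nikishkin, 2015);
- $S^{6/7}$, up to logarithms, for unions of $S$ disjoint rectangles in any fixed dimension above one (Diakonikolas, Kane and Liu, 2024).

Goodness-of-fit testing needs at least order $\sqrt S$ points in each case. The exponents relating the two problems are therefore at most $4/3$, $8/5$ and $12/7$. Bun et al. (2026) study the goodness-of-fit problem for general function classes. We prove that the largest possible exponent is exactly $2$.

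**Exchange Rates.** Between the two extremes, unlabelled points can be traded for labelled ones. For stratified data we show that the trade-off is governed by an integer $r$: the number of unlabelled points needed to build a useful kernel in one stratum. Gaussian kernels realise every $r$, with two-sample exponents $2/3,\,4/5,\,6/7,\,8/9,\dots$

**Outline and Summary of Contributions.** Section 2 sets up the problem. Section 3 states the quadratic law for arbitrary families and learners, and Section 4 shows that it is sharp. Section 5 gives the exchange rates, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Background

**Two-Sample Testing with Unlabelled Data.** For distributions $p,q$ on a space $\mathcal X$, let $m=(p+q)/2$ be the *pooled distribution*. We observe independent samples $\mathbf X\sim p^n$, $\mathbf Y\sim q^n$ and $\mathbf U\sim m^u$. The first two are *labelled* and the third is *unlabelled*. The *pooled sample* is the unordered collection of all $2n+u$ points, and $\hat m$ is its empirical distribution. The usual two-sample problem is the case $u=0$.

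**Kernel Families.** Let $\mathcal K$ be a family of measurable positive semidefinite kernels bounded by $1$. For a finite signed measure $\nu$, write
$$\|\nu\|_k^2=\iint k\,d\nu\,d\nu,\qquad \|\nu\|_{\mathcal K}=\sup_{k\in\mathcal K}\|\nu\|_k .$$
Thus $\mathrm{MMD}_k(p,q)=\|p-q\|_k$. We test $p=q$ against $\|p-q\|_{\mathcal K}\ge\varepsilon$, with no other assumption on $p$ and $q$. Rank-one kernels $f\otimes f$ give every integral probability metric over functions bounded by $1$.

**Sample Complexities.** A test *succeeds* if both error probabilities are at most $1/4$. We compare the least $n$ for which a successful test exists in three settings:

- $n_u(\varepsilon)$, when the test has $u$ unlabelled points, so that $n_0$ is the usual two-sample complexity;
- $n_{\rm or}(\varepsilon)$, for *oracle tests* $\Delta(m;\mathbf X,\mathbf Y)$, which are given $m$;
- $n_{\rm gof}(\varepsilon)$, for goodness-of-fit tests, which are given $q$ and $\mathbf X$.

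Tests may be randomised. Oracle tests are taken to be jointly measurable in the data and the atoms of $m$ when $m$ is empirical. Since $p-m=(p-q)/2$,
$$n_{\rm or}(\varepsilon)\le n_u(\varepsilon)\le n_0(\varepsilon),\qquad n_{\rm or}(\varepsilon)\le n_{\rm gof}(\varepsilon/2).\tag{1}$$
Labels can be *erased*: $j$ points from each sample yield $j$ independent points from $m$, by tossing a coin for each pair.

**Permutation Tests.** The *MMD test* with kernel $k$ compares the unbiased estimate of $\mathrm{MMD}_k^2$ with its permutation quantile. We use the following consequence of a known bound.

**Theorem 1** (from Kim et al., 2022, Theorem 4.1). *Let $V_k=\iint k^2\,dm\,dm\in(0,\infty)$ and $n\ge2$. The level-$\alpha$ MMD test has power at least $1-\beta$ whenever $\mathrm{MMD}_k^2(p,q)\ge C_{\alpha,\beta}\sqrt{V_k}/n$.*

Their sufficient condition is $\mathrm{MMD}_k^2\ge C_{\alpha,\beta}(\sqrt{\psi/n}+\sqrt{V_k}/n)$, where $\psi=\operatorname{Var}_pw+\operatorname{Var}_qw$ and $w=\int k(\cdot,y)(p-q)(dy)$. The integral operator of $k$ on $L^2(m)$ has norm at most $\sqrt{V_k}$. Hence $\psi\le2\sqrt{V_k}\,\mathrm{MMD}_k^2$, which gives the form above.

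## 3 Learning from the Pooled Sample

An oracle test is turned into an ordinary one by giving it $\hat m$ in place of $m$. If the oracle selects a kernel, or a prior for MMD-FUSE, this is the procedure of Biggs et al. (2023).

**Theorem 2** (Quadratic Law). *There is a universal constant $C$ such that the following holds for every $\mathcal K$. Let $\Delta$ be an oracle test with $n$ points per sample and errors at most $\alpha,\beta$ at separation $\varepsilon/2$, where $\alpha+\beta\le1/2$. If $\tau\in(0,1)$ and $u\ge Cn^2/\tau^2$, then $\Delta(\hat m;\mathbf X,\mathbf Y)$ has errors at most $\alpha+\tau$ and $\beta+\tau$ at separation $\varepsilon$. If each $\Delta(m;\cdot)$ is a level-$\alpha$ permutation test, the level remains $\alpha$.*

*Consequently, with $N=n_{\rm or}(\varepsilon/2)$,*
$$n_u(\varepsilon)\le CN\ \text{ for }u\ge CN^2,\qquad n_0(\varepsilon)\le CN^2\le C\,n_{\rm gof}(\varepsilon/4)^2 .$$

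No stability or capacity assumption is placed on the learner. The proof treats the pooled sample as a population, on which the oracle's guarantee holds by assumption. It then compares sampling with and without replacement, as in Diaconis and Freedman (1980).

For a VC class of sets at fixed $\varepsilon$, the bound $n_0\lesssim N^2$ also follows from the classical estimates $\sqrt{\mathrm{VC}}\lesssim N$ and $n_0\lesssim\mathrm{VC}$. Theorem 2 shows in addition that only $O(N)$ of the points need labels.

## 4 Sharpness of the Quadratic Law

Let $g$ range over real polynomials of degree less than $D$. For $z=(x,y)\in\mathbb R^2$, set
$$\phi_g(z)=y-g(x),\qquad B_g=\{z:y\le g(x)\}.$$
We consider two families. The first consists of the Gaussian kernels $\exp(-(\phi_g(z)-\phi_g(z'))^2/2)$ on a learnt feature. The second consists of the kernels $\mathbf 1_{B_g}\otimes\mathbf 1_{B_g}$, and defines the Kolmogorov–Smirnov distance $\sup_g|p(B_g)-q(B_g)|$ of a class of VC dimension $D$.

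**Theorem 3** (Quadratic Gap). *Fix $\varepsilon\in(0,1/5]$. For both families, with constants depending only on $\varepsilon$,*
$$n_{\rm gof}\asymp n_{\rm or}\asymp\sqrt D,\qquad n_0\asymp D .$$
*No test succeeds if $2n+u\le D$. If $u\ge CD$, then $O(\sqrt D)$ labelled points suffice for an MMD test whose kernel is learnt from the pooled sample.*

**Discussion.** The square in Theorem 2 therefore cannot be improved, either as a count of unlabelled points or as a comparison of testing problems. The transition is abrupt: $D$ points are useless even when all are labelled, whereas with $CD$ points a vanishing fraction of labels is enough.

The lower bound is a real-valued form of Shamir's (1979) secret sharing. The upper bound is the harder half, because $q$ is arbitrary and $p$ may be singular with respect to it. We construct a random partition of the plane into $O(D)$ cells which, for each $g$, approximates $B_g$ from inside and outside with high probability.

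## 5 Exchange Rates for Stratified Data

Suppose the data fall into $S$ observed strata of unknown weights, each of which may need its own kernel. The sample space is $[S]\times\mathcal X$. Writing $p_s,q_s$ for the unnormalised restrictions to stratum $s$, we test $p=q$ against
$$\sum_{s=1}^S\|p_s-q_s\|_{\mathcal K}\ge\varepsilon .$$
The left side is again an integral probability metric over functions bounded by $1$.

A *labelled law* on $\mathcal X$ is a pair $(m,\nu)$ with $m$ a probability measure and $|\nu|\le m$. It describes a point $Z\sim m$ with a label $\sigma\in\{\pm1\}$ satisfying $\mathbb E[\sigma\mid Z]=d\nu/dm$.

**Definition 1.** The family $\mathcal K$ is *$r$-anchored* if, for every $\varepsilon>0$, there are $\delta>0$ and jointly measurable kernels $(a_{\mathbf z})_{\mathbf z\in\mathcal X^r}$ bounded by $1$ such that
$$\|\nu\|_{\mathcal K}\ge\varepsilon\quad\Longrightarrow\quad\mathbb E_{\mathbf z\sim m^r}\|\nu\|_{a_{\mathbf z}}^2\ge\delta .$$
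It *hides $h$ points* if there is $\varepsilon_0>0$ with the following property. For every $\tau>0$, some prior on labelled laws with $\|\nu\|_{\mathcal K}\ge\varepsilon_0$ makes the law of $h$ labelled points $\tau$-close in total variation to that of the same points with independent fair labels.

Define
$$R_r=\sqrt S\,\max\Big(1,\frac S{n+u}\Big)^{r+1/2}.$$
Constants in this section may depend on $\mathcal K$, $r$ and $\varepsilon$, but not on $S$, $n$ or $u$.

**Theorem 4** (Anchors and Rates).

1. *If $\mathcal K$ is $r$-anchored, an MMD test with a kernel learnt without labels succeeds whenever $n\ge CR_r$.*
2. *If $\mathcal K$ hides $r+1$ points, then for all sufficiently small $\varepsilon$ every successful test has $n\ge cR_r$, and $n_{\rm or}\ge c\sqrt S$.*
3. *If $\mathcal X$ is countable and $\mathcal K$ is not $r$-anchored, then it hides $r+1$ points.*

On a countable space, if $r\ge1$ is the least number of anchors, the optimal threshold thus lies between $R_{r-1}$ and $R_r$. For Gaussian kernels the bounds meet.

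**Theorem 5** (Gaussian Kernels). *Let $\mathcal K$ consist of the kernels $\exp(-\|A(x-x')\|^2/2)$ on $\mathbb R^d$, with $A$ and $r$ as in the table. For every sufficiently small fixed $\varepsilon$, the condition $n\gtrsim R_r$ is necessary for any test and sufficient for an MMD test with a kernel learnt without labels. In each case $n_{\rm or}\asymp\sqrt S$.*

| Family | $r$ | Order of $n_0$ |
|---|---|---|
| Fixed kernel, $A=I$ | $0$ | $S^{2/3}$ |
| Learnt bandwidth, $A=\lambda I$ with $\lambda>0$ | $1$ | $S^{4/5}$ |
| Learnt metric, $A$ invertible | $d$ | $S^{(2d+2)/(2d+3)}$ |

**Discussion.** The lower bounds cover all tests, so supervised kernel learning cannot improve these rates. The case $r=0$ parallels discrete testing with unequal sample sizes (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). From the discrete literature we borrow the down-weighting of heavy strata and the use of heavy strata as noise in lower bounds. Our anchored kernels are related to projection averaging (Kim et al., 2020) and interdirections (Randles, 1989).

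## 6 Conclusions

Knowing the pooled distribution can reduce the number of labels needed to its square root, and no further. Quadratically many unlabelled points always deliver this gain. The same square is the largest possible gap between goodness-of-fit and two-sample testing in an integral probability metric.

We have not determined the dependence on $\varepsilon$ in Theorems 3–5, or on $d$ in Theorem 5. For general families, Theorem 4 leaves a gap of one in $r$. The partition behind Theorem 3 comes from a minimax argument, and we make no claim about the cost of computing it.

## Overview of Appendices

**Appendix A** proves the quadratic law. **Appendix B** constructs the partition and proves sharpness. **Appendix C** proves the general bounds for stratified data. **Appendix D** treats Gaussian kernels. The constants $c,C$ may change from line to line.

## A Proof of Theorem 2

Sampling $j$ of $M$ items with and without replacement gives laws within $j^2/(2M)$ in total variation.

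**Level.** Under the null, given the pooled sample, $(\mathbf X,\mathbf Y)$ is drawn from it without replacement. Its conditional law is within $2n^2/u$ of $\hat m^{2n}$, so the type I error is at most $\alpha+2n^2/u$. For a permutation test no correction is needed, since $\hat m$ is invariant under permutations of the labelled points.

**A lower bound on $n$.** Suppose some pair is $\varepsilon$-separated, and put $\omega=\sup_{x,y}\|\delta_x-\delta_y\|_{\mathcal K}$. Every function in the RKHS unit ball of a kernel in $\mathcal K$ has oscillation at most $\omega$, so $\gamma=\varepsilon/\omega\le1$.

Choose $x,y$ with $\|\delta_x-\delta_y\|_{\mathcal K}\ge\omega/2$. The pair $((1-\gamma)\delta_x+\gamma\delta_y,\ \delta_x)$ is $\varepsilon/2$-separated. Under this pair, and under the null with the same pooled distribution, all labelled points equal $x$ with probability at least $1-n\gamma$. Hence $n\gamma\ge1-\alpha-\beta$, and
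$$\omega/\varepsilon\le2n.\tag{2}$$

**Power.** Let $\|p-q\|_{\mathcal K}\ge\varepsilon$, and fix $f$ in one of the unit balls with $(p-q)f\ge3\varepsilon/4$. Generate $\mathbf U$ using hidden fair labels. Let $M_+,M_-$ be the total numbers of points from $p$ and $q$, and let $\hat p,\hat q$ be their empirical distributions.

Put $b=|M_+-M_-|/(M_++M_-)$, so that $\mathbb Eb^2\le1/u$. Except with probability $64/u$, we have $b\le1/8$ and thus $M_\pm\ge u/4$. Given such hidden labels, $(\hat p-\hat q)f$ has mean $(p-q)f$ and variance at most $8\omega^2/u$. By Chebyshev's inequality and (2), it is at least $5\varepsilon/8$ except with probability $Cn^2/u$.

Work on these events, and assume by symmetry that $M_+\ge M_-$. Set
$$p'=\hat p,\qquad q'=b\hat p+(1-b)\hat q .$$
Then $(p'+q')/2=\hat m$ and $(p'-q')f\ge\frac78\cdot\frac58\varepsilon>\varepsilon/2$. The oracle guarantee therefore applies to $(p',q')$.

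Given the two unordered classes, $\mathbf X$ and $\mathbf Y$ are drawn from them independently without replacement. Their joint law is within $4n^2/u+nb$ of $p'^{\,n}\times q'^{\,n}$. The type II error is thus at most $\beta+Cn^2/u+n/\sqrt u\le\beta+\tau$.

For the consequences, reduce the errors of an optimal oracle test to $1/8$ by a constant number of repetitions, and take $\tau=1/8$. The bound on $n_0$ follows by erasing labels and using (1). ∎

## B Polynomial Regions in the Plane

### B.1 A Random Partition

A set *splits* a cell if the cell meets both the set and its complement.

**Theorem 6** (Partition). *Let $q$ be a Borel probability measure on $\mathbb R^2$ and $\gamma\in(0,1)$. There is a random partition of the plane into at most $CD/\gamma^3$ Borel cells such that, for every polynomial $g$ of degree less than $D$, the cells split by $B_g$ have expected total $q$-mass at most $\gamma$.*

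**Proof.** We first treat a random $g$, using vertical decompositions and backwards analysis (Clarkson and Shor, 1989; Seidel, 1993), and then exchange the quantifiers.

*Step 1: cells.* Let $\mu$ be a finitely supported law on polynomials, and fix a total order on its support. Let $G$ be a set of at most $t=\lceil8/\gamma\rceil$ of these polynomials, together with the constants $\pm\infty$. At each $x$, order $G$ by value, breaking ties by the fixed order.

For $z=(x,y)$ there is a unique consecutive pair with $g_-(x)<y\le g_+(x)$. Let $I$ be the largest interval containing $x$ on which $g_+$ immediately follows $g_-$. The cell of $z$ is
$$C_G(z)=(I\times\mathbb R)\cap B_{g_+}\cap B_{g_-}^c .$$
These cells partition the plane, and no $B_g$ with $g\in G$ splits one.

Two distinct polynomials agree at fewer than $D$ points. The line therefore divides into at most $Dt^2+1$ points and open intervals on which the order is constant. There are at most $K=(Dt^2+1)(t+1)$ cells.

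*Step 2: few curves define a cell.* Let $I_0$ be the largest interval containing $x$ on which $g_-$ precedes $g_+$. For each other $g\in G$, let $I_g$ be the largest subinterval of $I_0$ containing $x$ on which $g$ is not between them in the order. Then $I=I_0\cap\bigcap_gI_g$.

A finite intersection of intervals equals the intersection of at most two of them. Hence there are at most four curves whose individual deletion changes $C_G(z)$.

Now draw $g_0,g_1,\dots,g_t$ independently from $\mu$, and form $G$ from $g_1,\dots,g_t$. If $B_{g_0}$ splits $C_G(z)$, then deleting $g_0$ from the list of all $t+1$ curves changes the cell of $z$. By exchangeability this has probability at most $4/(t+1)\le\gamma/2$. Integrating over $z\sim q$, we find a choice of $G$ whose split mass, averaged over $g_0\sim\mu$, is at most $\gamma/2$.

*Step 3: finitely many partitions.* Adams and Nobel (2012) prove that a pointwise separable VC class has finite bracketing numbers under every probability measure. That is, for each $\zeta>0$ there are finitely many pairs $L\subseteq U$ with $q(U\setminus L)\le\zeta$ such that every member of the class lies between some pair.

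This applies to $\{B_g\}$. Indeed, if $g_j$ has rational coefficients within $j^{-2}$ of those of $g+1/j$, then $\mathbf 1_{B_{g_j}}\to\mathbf 1_{B_g}$ pointwise. Vertical strips also have finite bracketing numbers, by taking quantiles.

So there is a finite family $\mathcal C$, independent of $\mu$, such that every possible cell contains a member of $\mathcal C$ with at most $\gamma/(2K)$ less $q$-mass. Shrink each cell from Step 2 to such a member, and make the remainder one further cell. Shrinking does not create a split, and the remainder has mass at most $\gamma/2$.

We now have a fixed finite set of partitions, each with at most $K+1$ cells, such that for every $\mu$ one of them has average split mass at most $\gamma$. One player has finitely many strategies and payoffs are bounded, so the minimax theorem gives a mixture that works for every $g$. ∎

### B.2 Proof of Theorem 3

Let $\kappa\in C^1(\mathbb R)$ vanish at infinity, with $\kappa'$ integrable. For a finite signed measure $\nu$ on $\mathbb R$, integration by parts in one variable gives
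$$\Big|\iint\kappa(a-b)\,\nu(da)\nu(db)\Big|\le\|\kappa'\|_1\,|\nu|(\mathbb R)\,\sup_t|\nu((-\infty,t])| .\tag{3}$$
With $\kappa(t)=e^{-t^2/2}$, the Gaussian family satisfies $\|p-q\|_{\mathcal K}^2\le4\sup_g|(p-q)(B_g)|$. For either family, an $\varepsilon$-separated pair therefore has $|(p-q)(B_g)|\ge\varepsilon':=\varepsilon^2/8$ for some $g$.

**Goodness of fit.** Draw the partition of Theorem 6 with $\gamma=\varepsilon'/40$. With probability at least $0.95$, the cells split by $B_g$ have $q$-mass at most $\varepsilon'/2$. On this event:

- if $p(B_g)>q(B_g)$, the union of the cells meeting $B_g$ has $(p-q)$-measure at least $\varepsilon'/2$;
- otherwise, the union of the cells inside $B_g$ has $(q-p)$-measure at least $\varepsilon'/2$.

The laws of the cell index are thus $\varepsilon'/2$ apart in total variation. Testing identity to a known law on $K$ symbols at this separation takes $O(\sqrt K/\varepsilon'^2)$ samples for any fixed error probability (Valiant and Valiant, 2017). Hence $n_{\rm gof}\lesssim\sqrt D$ for every fixed $\varepsilon$.

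**An MMD test.** Given $m$, apply the same construction to the pair $(p,m)$, and use the kernel
$$k=\sum_{C:\,m(C)>0}\frac{\mathbf 1_C\otimes\mathbf 1_C}{m(C)} .$$
Then $V_k\lesssim D$. By Cauchy–Schwarz, $\mathrm{MMD}_k^2\ge(\sum_C|p(C)-q(C)|)^2\gtrsim1$ with probability at least $0.95$. Theorem 1 gives an oracle MMD test with $O(\sqrt D)$ points and errors at most $1/8$.

For empirical $m$, the law of the partition of its atoms can be chosen from the coincidences among the points and the finite set system that $\{B_g\}$ traces on them. The test is therefore measurable. Theorem 2 now gives all remaining upper bounds.

**Lower bounds.** Let $g$ have independent $\mathcal N(0,T^2)$ coefficients. With $x$ uniform on $[0,1]$, let $p$ and $q$ be the laws of $(x,g(x))$ and $(x,g(x)+1)$. Their Kolmogorov–Smirnov distance is $1$, and their Gaussian distance is at least $(2-2e^{-1/2})^{1/2}>4/5$. Under the null, take both distributions equal to $(p+q)/2$.

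Suppose $M=2n+u\le D$. Under either hypothesis, condition on the abscissae and the offsets $e\in\{0,1\}^M$. The ordinates have law $\mathcal N(e,T^2VV^\top)$, where the $M\times D$ Vandermonde matrix $V$ almost surely has full row rank. As $T\to\infty$, the total variation distance between this law and $\mathcal N(0,T^2VV^\top)$ tends to zero for every $e$. By dominated convergence, the two hypotheses become indistinguishable.

No test succeeds, so $n_0(4/5)>D/2$. Theorem 2 and (1) then give $n_{\rm or}(\varepsilon),\,n_{\rm gof}(\varepsilon)\gtrsim\sqrt D$ for $\varepsilon\le1/5$. ∎

## C Proof of Theorem 4

Let $w_s$ be the pooled weight of stratum $s$. Its labelled law is $m_s=(p_s+q_s)/(2w_s)$, $\nu_s=(p_s-q_s)/(2w_s)$. The alternative reads $\sum_sw_s\|\nu_s\|_{\mathcal K}\ge\varepsilon/2$.

### C.1 Upper Bound

By adding empty strata we may assume $S$ exceeds any given constant. Put $v=\min(n+u,S)$. The hypothesis $n\ge CR_r$ implies
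$$v^{r+3/2}\ge S^{r+1}.\tag{4}$$
Erase half the labels, leaving at least $v/3$ unlabelled points. Form $T$ independent batches of Poisson size with mean $\lambda=v/(300T)$, where $T$ is a constant chosen below. There are enough points with probability at least $0.99$; otherwise accept the null.

**The kernel.** Take the kernels $a_{\mathbf z}$ of Definition 1 for separation $\varepsilon/4$. In one batch, let $c_s$ be the count in stratum $s$, and let $\mathbf z_s$ be its first $r$ points. The batch kernel is zero across different strata, and within stratum $s$ it equals
$$\frac{\mathbf 1\{c_s\ge r\}}{1+c_s}\,a_{\mathbf z_s}.$$
Let $k$ be the sum of the $T$ batch kernels. Since $\mathbb E(1+c_s)^{-1}\le1/(\lambda w_s)$,
$$\mathbb EV_k\le T^2\sum_sw_s^2\,\mathbb E(1+c_s)^{-2}\le T^2/\lambda.\tag{5}$$

**The signal.** Call $s$ *good* if $\|\nu_s\|_{\mathcal K}\ge\varepsilon/4$ and $w_s\ge\varepsilon/(8S)$. Good strata have total weight at least $\varepsilon/8$. The squared MMD of one batch kernel is at least $\sum_{s\text{ good}}A_s$, where the variables
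$$A_s=w_s^2\,\|\nu_s\|_{a_{\mathbf z_s}}^2\,\frac{\mathbf 1\{c_s\ge r\}}{1+c_s}$$
are independent.

For $J\sim\mathrm{Poi}(x)$,
$$\mathbb E\,\frac{\mathbf 1\{J\ge r\}}{1+J}=\frac{\mathbb P(J\ge r+1)}x\ge c\min(x^r,x^{-1}).$$
Using anchoring and $\lambda\le S$, we obtain
$$\mu:=\sum_{s\text{ good}}\mathbb EA_s\ge c\sum_{s\text{ good}}w_s\min(\lambda^rw_s^{r+1},\lambda^{-1})\ge c\,\frac{\lambda^r}{S^{r+1}} .$$

If $\lambda w_s\le1$, then $A_s\le\lambda^{-2}$. If $\lambda w_s>1$ and $s$ is good, then $\mathbb EA_s^2\le2w_s^2/\lambda^2\le C(\mathbb EA_s)^2$. The variance of the sum is therefore at most $\mu/\lambda^2+C\mu^2$, with $C$ independent of $T$.

By (4), $\mu\lambda^2\ge c_T\sqrt v\ge1$ for large $S$. The Paley–Zygmund inequality shows that the sum exceeds $\mu/2$ with probability bounded below independently of $T$. Choose $T$ so that this happens in some batch with probability at least $0.99$.

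With (5) and Markov's inequality, we conclude that with probability at least $0.95$,
$$\mathrm{MMD}_k^2\ge cv^r/S^{r+1},\qquad V_k\le C/v .$$
The kernel is independent of the remaining labelled points. Theorem 1 applies when $n\ge CS^{r+1}/v^{r+1/2}=CR_r$. ∎

### C.2 Lower Bound

The claim is trivial for bounded $S$, so we may adjust constants and use $S+1$ strata. Suppose a test succeeds with $n\le cR_r$ for a small $c$. Let $h=r+1$. Take a hiding prior with error $\tau$, and symmetrise it under $\nu\mapsto-\nu$.

**Poisson sampling.** Put $M=200(n+u)$, $\rho=n/(n+u)$ and $\lambda=M/S$. Given unnormalised weights of total at least $1$, let stratum $s$ emit $\mathrm{Poi}(Mw_s)$ points, and reveal each label with probability $\rho$. If $\sum_sw_s\nu_s(\mathcal X)=0$, this yields samples from the normalised $p$, $q$ and $m$. They are large enough to run the test with probability at least $0.97$. It suffices to construct null and alternative priors whose data laws are within $1/4$ in total variation, with the alternative separated with probability at least $0.99$.

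**The priors.** First suppose $\lambda\le c_0$ for a small absolute constant $c_0$. Independently, each of the first $S$ strata is *heavy* (weight $1/M$) with probability $\lambda$, and *light* (weight $1/S$) otherwise. Each draws $(m_s,\nu_s)$ from the hiding prior. We reset $\nu_s$ to zero in heavy strata under the alternative, and in all strata under the null.

The last stratum is a single point of weight $1$ that balances the labels. Its label mean is $-B$, where $B=\sum_{s\le S}w_s\nu_s(\mathcal X)$. By symmetry, $\mathbb EB^2\le1/S$. By Pinsker's inequality, replacing this mean by zero changes the data law by at most $10\sqrt{n/S}$, which is small. After the replacement the strata are independent.

With probability at least $0.99$ there are at most $100M$ heavy strata. Then at least half the strata are light and the total weight is at most $102$, so the separation is at least $\varepsilon_0/102$.

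**One stratum.** The count $j$ has law $\pi(j)=(1-\lambda)\mathrm{Poi}_\lambda(j)+\lambda\,\mathrm{Poi}_1(j)$ under both priors. The likelihood ratio is $1+\theta_j(\Lambda-1)$, where
$$\theta_j=\frac{(1-\lambda)\mathrm{Poi}_\lambda(j)}{\pi(j)},\qquad\Lambda=\mathbb E\Big[\prod_{i\text{ revealed}}\Big(1+\sigma_i\frac{d\nu}{dm}(Z_i)\Big)\Bigm|Z_1,\dots,Z_j\Big].$$
The expectation is over the posterior of $(m,\nu)$, with the labels held fixed.

We have $0\le\Lambda\le2^j$ and null mean $\mathbb E_0[\Lambda\mid j]=1$. By symmetry, $\Lambda=1$ unless at least two labels are revealed. Hence $\mathbb E_0[(\Lambda-1)^2\mid j]\le2^jj^2\rho^2$. For $j\le h$, hiding bounds the same quantity by $2^{h+1}\tau$.

Since $\pi(j)\theta_j^2\le e\lambda^{2j-1}/j!$, the $\chi^2$-divergence in one stratum is at most
$$C\rho^2\lambda^{2h+1}+2^{h+1}\tau .$$
Let $\tau\to0$. The divergence over all strata is at most $\exp(Cn^2/R_r^2)-1+o(1)$. This is small, a contradiction.

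**Many unlabelled points.** If $\lambda>c_0$, then $R_r\asymp\sqrt S$. Make the first $S$ strata light, and give each one fixed separated labelled law with an independent random sign on $\nu$. Balance the labels as before. The pooled distribution is now deterministic and may be revealed to the test. Each stratum has $\chi^2$-divergence at most $\cosh(200n/S)-1$, so success requires $n\ge c\sqrt S$. This also proves the bound on $n_{\rm or}$. ∎

### C.3 Anchoring or Hiding

Suppose $\mathcal K$ does not hide $h=r+1$ points, and fix $\varepsilon$. For a labelled law $P$, let $P_0$ be the law with the same points and fair labels. For some $\tau>0$, the convex hull of
$$\{P^h-P_0^h:\|\nu\|_{\mathcal K}\ge\varepsilon\}$$
lies at $\ell^1$-distance at least $\tau$ from zero. By Hahn–Banach there is $f$ with $|f|\le1$ and $(P^h-P_0^h)f\ge\tau$ for all such $P$.

Let $f_i(x;\mathbf z,\boldsymbol\sigma)$ be half the difference of $f$ in its $i$th label, when the $i$th point is $x$ and the other points and labels are $\mathbf z,\boldsymbol\sigma$. Replace $P$ by $P_0$ one coordinate at a time. Since $(P-P_0)(dx,\sigma)=\sigma\nu(dx)/2$, some $i$ satisfies
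$$\mathbb E_{\mathbf z\sim m^r}\max_{\boldsymbol\sigma}\Big|\int f_i(x;\mathbf z,\boldsymbol\sigma)\,\nu(dx)\Big|\ge\frac\tau h .$$
Let $a_{\mathbf z}$ be the average of $f_i(\cdot;\mathbf z,\boldsymbol\sigma)\otimes f_i(\cdot;\mathbf z,\boldsymbol\sigma)$ over $i$ and $\boldsymbol\sigma$. Then $\mathbb E\|\nu\|_{a_{\mathbf z}}^2\ge\tau^2/(h^32^r)$, so $\mathcal K$ is $r$-anchored. ∎

## D Gaussian Kernels

### D.1 Halfspaces

**Theorem 7** (Halfspace Anchors). *The family of kernels $\mathbf 1_H\otimes\mathbf 1_H$, with $H$ a halfspace of $\mathbb R^d$, is $d$-anchored.*

**Proof.** Given $d$ points $\mathbf z$, call a flat *generated* if it is $\mathbb R^d$ or the affine hull of some of the points. A *piece* is either a generated flat, or a component of $L\setminus L'$ for generated flats $L'\subset L$ whose dimensions differ by one. There are at most $C_d$ pieces. Put
$$a_{\mathbf z}=C_d^{-1}\sum_{\text{pieces }Q}\mathbf 1_Q\otimes\mathbf 1_Q .$$

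Let $F$ be a nonempty finite set whose affine hull $L$ has dimension $e$. We claim that $F\cap H$ is the trace on $F$ of at most $e+1$ disjoint pieces inside $L$, each generated by at most $d$ points of $F$.

This is clear if $H$ contains all or none of $F$. Otherwise, the affine functions on $L$ that are nonnegative on $F\cap H$ and nonpositive on $F\setminus H$ form a nonzero pointed polyhedral cone. An extreme ray vanishes at $e$ affinely independent points of $F$, which span a hyperplane $L'$ of $L$. Its open positive side is a piece, generated by $e+1\le d$ points if $e<d$ and by $d$ points if $e=d$. Induction on $F\cap L'$ proves the claim.

We finish with the compression argument of Littlestone and Warmuth (1986). Suppose $|\nu(H)|\ge\varepsilon$, and draw $M$ labelled points. By Hoeffding's inequality and a union bound, there is $M=M(d,\varepsilon)$ for which both of the following hold with probability at least $1/2$:

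- the empirical mean of $\sigma\mathbf 1_H$ has absolute value at least $\varepsilon/2$;
- for every piece $Q$ generated by $d$ of the points, the empirical mean of $\sigma\mathbf 1_Q$ is within $\varepsilon/(4d+4)$ of $\nu(Q)$.

The second statement uses the independence of $Q$ from the other $M-d$ points. By the claim, some such piece then has $|\nu(Q)|\ge\varepsilon/(4d+4)$. A single tuple $\mathbf z\sim m^d$ thus generates such a piece with probability at least $1/(2M^d)$, which gives the required $\delta$. ∎

### D.2 Proof of Theorem 5

By Theorem 4, it suffices to show that each family is $r$-anchored and hides $r+1$ points. A fixed kernel is $0$-anchored. It hides one point, by randomising the sign of any nonzero $\nu$.

**Anchors.** Let $\theta$ be uniform on the unit sphere. Let $\kappa$ be the characteristic function of the density $\varrho(s)\propto|s|^{d-1}e^{-s^2/2}$ on $\mathbb R$. Polar coordinates give $e^{-\|x\|^2/2}=\mathbb E_\theta\,\kappa(\theta^\top x)$. Since $s\varrho(s)$ lies in the Sobolev space $H^1(\mathbb R)$, the derivative $\kappa'$ is integrable. By (3), the kernel $k_A$ with matrix $A$ satisfies
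$$\|\nu\|_{k_A}^2\le C_d\,\mathbb E_\theta\sup_t\big|\nu\{x:\theta^\top Ax\le t\}\big| .$$

For a learnt metric, $\|\nu\|_{\mathcal K}\ge\varepsilon$ thus gives a halfspace with $|\nu(H)|\ge c\varepsilon^2$, and Theorem 7 applies.

For a learnt bandwidth, the right side does not depend on the bandwidth. With probability at least $c\varepsilon^2$ over $\theta$, the projection on $\theta$ has a half-line of discrepancy at least $c\varepsilon^2$. Apply Theorem 7 in dimension one to the projections, and average the resulting kernels over $\theta$. This uses one anchor.

**Hiding.** For a learnt metric, write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Draw independent parameters $b\sim\mathcal N(0,T'^2I_d)$, $t$ uniform on $[0,T]$, and a fair sign $\varsigma$. Given these, generate labelled points by
$$y=b^\top(1,x)+\varsigma e^t(\sigma+\xi),$$
where $x$ and $\xi$ are standard Gaussian, $\sigma$ is a fair sign, and all three are independent. Each such labelled law is an invertible affine image of one fixed law with $\nu\ne0$. Its separation is therefore a constant $\varepsilon_0>0$.

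Take $d+1$ points, and condition on their $x$-coordinates and labels $\boldsymbol\sigma$. Their ordinates are $Vb+\varsigma e^t(\boldsymbol\sigma+\boldsymbol\xi)$, where $V$ is a $(d+1)\times d$ matrix that almost surely has rank $d$. Let $w$ be a unit vector orthogonal to its range. As $T'\to\infty$, the law of the ordinates comes within $o(1)$ in total variation of that of
$$Vb+\zeta w,\qquad\zeta=\varsigma e^t\,w^\top(\boldsymbol\sigma+\boldsymbol\xi).$$
The sign of $\zeta$ is fair and independent of $\log|\zeta|=t+\log|w^\top(\boldsymbol\sigma+\boldsymbol\xi)|$. As $T\to\infty$, the law of $\log|\zeta|$ comes within $o(1)$ of the uniform law on $[0,T]$, for every $\boldsymbol\sigma$.

The dependence on the labels thus vanishes, and dominated convergence over the $x$-coordinates shows that the family hides $d+1$ points. For a learnt bandwidth, the one-dimensional construction placed on a coordinate axis hides two points. ∎
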